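# Nonsingular smoothing functions for Lipschitz invertible semismooth equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing Newton methods for a semismooth equation $H(z)=0$ presuppose smooth approximations of $H$ whose Jacobians are nonsingular and consistent with the generalized Jacobian. We prove that such approximations exist, in every dimension, whenever $H:\mathbb R^n\to\mathbb R^n$ is semismooth and locally bi-Lipschitz. Their Jacobians converge at every point to an element of the B-subdifferential. For a coercive semismooth map whose B-subdifferentials consist of nonsingular matrices, they exist if and only if the map is injective. The proof rests on a structure theorem: every semismooth map has piecewise affine interpolants whose slope on each simplex is arbitrarily close to the generalized Jacobian at one of its vertices. In particular, a semismooth bi-Lipschitz map of $\mathbb R^n$ is a limit of piecewise affine homeomorphisms with almost the same constant, also when $n=4$. With a suitable smoothing function and parameter choice, the method of Tong, Li and Qi then converges globally and superlinearly for every coercive, locally bi-Lipschitz semismooth map.

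*Keywords:* Semismooth equation; Smoothing function; Jacobian consistency; Piecewise affine homeomorphism

## 1. Introduction

Semismooth functions go back to Mifflin [15] in the scalar case and to Qi and Sun [20] in the vector case. For a locally Lipschitz map $H$, let $\partial_BH(z)$ be the set of limits of Jacobians taken at points of differentiability tending to $z$, and let $\partial H(z)$ be its convex hull [4]. We call $H$ *semismooth* if, for every $z$,

$$\max_{V\in\partial H(w)}\|H(w)-H(z)-V(w-z)\|=o(\|w-z\|)\quad\text{as } w\to z. \tag{1.1}$$

The original definition also asks for directional differentiability, which we shall not need.

Smoothing methods for the equation $H(z)=0$ in $\mathbb R^n$ use a *smoothing function*. This is a family of continuously differentiable maps $H^\varepsilon$, $\varepsilon>0$, such that for some constant $\mu$

$$\|H^\varepsilon(z)-H(z)\|\le\mu\varepsilon\quad\text{for all } z. \tag{1.2}$$

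Their global convergence relies on the nonsingularity of $\nabla H^\varepsilon$. Their fast local convergence relies on the *Jacobian consistency* of Chen, Qi and Sun [3]: for every $z$, the distance from $\nabla H^\varepsilon(z)$ to $\partial_CH(z)=\partial H_1(z)\times\dots\times\partial H_n(z)$ tends to zero with $\varepsilon$.

Tong, Li and Qi [21] proposed a trust region method with line search for general semismooth equations. They assume both properties, and also that all matrices in $\partial_CH$ are nonsingular at the solution. For sufficient conditions they refer to [3], which treats complementarity problems and box constrained variational inequalities. This leaves open which general semismooth equations have a smoothing function of the required kind.

Convolution is always consistent. On compact sets it is also nonsingular for small $\varepsilon$ if every matrix in $\partial H$ is nonsingular; see [14]. But a well-posed equation need not satisfy this condition. In the plane, let $H(re^{i\vartheta})=re^{i\phi(\vartheta)}$, where $\phi$ is a diffeomorphism of the circle that is the identity on one arc and the rotation by $\pi$ on another. This map is semismooth and bi-Lipschitz, yet $\pm I\in\partial_BH(0)$, so that $0\in\partial H(0)$.

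For such maps, nonsingularity alone already requires approximating a homeomorphism by diffeomorphisms. For bi-Lipschitz maps and $n\le3$, piecewise affine and smooth approximations were constructed by Väisälä [22] and Kiikka [12]. Convergence of the derivatives in $L^p$ is known for planar bi-Lipschitz maps [5] and was recently obtained for Sobolev homeomorphisms in dimension three [18]. Uniform approximation is possible on contractible domains when $n\ge5$ [13], and it fails for general homeomorphisms when $n=4$ [6]. These results do not give consistency at every point, and the positive ones exclude dimension four.

In this paper we show that semismoothness overcomes both difficulties. First, every semismooth map has piecewise affine interpolants whose slopes stay close to $\partial_BH$, and not merely to its convex hull. For a locally bi-Lipschitz map these interpolants are locally invertible. This extends Whitehead's secant approximation of $C^1$ maps [23] to maps whose kinks may be dense. Second, every semismooth, locally bi-Lipschitz map of $\mathbb R^n$ has a nonsingular smoothing function whose Jacobians converge at every point to an element of $\partial_BH$. Apart from degree theory, the only substantial topological input is the smoothing theory of Munkres and Hirsch, which holds in all dimensions.

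Section 2 treats piecewise affine approximation. Sections 3 and 4 construct the smoothing function, and Section 5 applies it to the method of [21].

Norms are Euclidean or spectral, and "smooth" means $C^\infty$. A map is *$L$-bi-Lipschitz* if it changes distances by factors between $1/L$ and $L$. Sums, products and compositions of semismooth maps are semismooth, by Clarke's chain rule. So are local inverses of semismooth, locally bi-Lipschitz maps, because $\partial_B(H^{-1})(H(z))=\{V^{-1}:V\in\partial_BH(z)\}$. We also use Clarke's inverse function theorem [4]: a locally Lipschitz map is bi-Lipschitz near any point at which all its generalized Jacobians are nonsingular.

## 2. Piecewise affine approximation

In this section, $\Omega\subset\mathbb R^n$ is open, and simplicial complexes are rectilinear and locally finite in $\Omega$. The first lemma is a simplicial analogue of Cousin's covering lemma. Its proof combines Besicovitch's greedy selection of balls with additively weighted Voronoi cells.

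**Lemma 2.1.** *Let $r:\Omega\to(0,\infty)$ be an arbitrary function. Every simplicial complex in $\Omega$ has a subdivision in which the vertices of each simplex can be ordered as $v_0,\dots,v_k$ so that, for $1\le i\le k$,*

$$\|v_i-v_0\|<r(v_i),\qquad \operatorname{dist}\big(v_i,\operatorname{aff}\{v_0,\dots,v_{i-1}\}\big)\ge\tfrac17\|v_i-v_0\|. \tag{2.1}$$

**Proof.** Choose a finite symmetric set $\mathcal U$ of unit vectors such that the polyhedral norm $\nu(p)=\max_{u\in\mathcal U}u^{\mathrm T}p$ satisfies $\nu(p)\le\|p\|\le1.01\,\nu(p)$. We first show that, for $p,q\ne0$ and $u'\in\mathcal U$,

$$\nu(p-q)\ge\max\{\nu(p),\nu(q)\},\quad u'^{\mathrm T}q=\nu(q)\quad\Longrightarrow\quad u'^{\mathrm T}p\le\tfrac23\nu(p). \tag{2.2}$$

Put $a=p/\nu(p)$ and $b=q/\nu(q)$, and let $s\le t$ be the numbers $\nu(p),\nu(q)$ in increasing order. Then $t\le\nu(p-q)\le s\,\nu(a-b)+t-s$, so $\|a-b\|\ge1$. Also $\|b-u'\|^2=\|b\|^2-1<0.15^2$. Hence $\|a-u'\|\ge0.85$ and $2u'^{\mathrm T}a\le1.01^2+1-0.85^2<4/3$. This proves (2.2).

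We now use induction on the dimension of the complex. Dimension zero is trivial. Let $X$ be the underlying set. For $z\in X$ choose $\rho(z)\in\{1,\frac12,\frac14,\dots\}$ so small that $2\rho(z)<r(z)$, that $4\rho(z)<\operatorname{dist}(z,\mathbb R^n\setminus\Omega)$, and that the closed $\nu$-ball of radius $\rho(z)$ about $z$ meets only simplices containing $z$.

For $l=0,1,\dots$ in turn, consider the points with $\rho=2^{-l}$ that are not in the open balls selected so far. Select among them a maximal set with mutual $\nu$-distances at least $2^{-l}$. We obtain centers $z_i$ and radii $\rho_i=\rho(z_i)$ whose open $\nu$-balls cover $X$, with

$$\nu(z_i-z_j)\ge\max\{\rho_i,\rho_j\}\qquad(i\ne j). \tag{2.3}$$

Write $X$ as a locally finite union of compact sets, and retain for each of them finitely many balls that meet and cover it. By the bounds on $\rho$, the retained family is locally finite in $\Omega$. For this family define

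$$\varphi_i(w)=\nu(w-z_i)-\rho_i,\qquad C_i=\{w\in X:\varphi_i(w)=\min_j\varphi_j(w)\},\qquad Y_i=C_i\cap\bigcup_{j\ne i}C_j.$$

The minimum is negative on $X$. Thus $C_i$ and $Y_i$ are compact polyhedra inside the $i$th open ball. By (2.3), the point $z_i$ belongs to $C_i$ and to no other cell.

Let $w\in C_i\cap C_j$ with $i\ne j$, and choose $u,u'\in\mathcal U$ with

$$u^{\mathrm T}(w-z_i)=\nu(w-z_i),\qquad u'^{\mathrm T}(w-z_j)=\nu(w-z_j). \tag{2.4}$$

By (2.2) and (2.3), $(u-u')^{\mathrm T}(w-z_i)\ge\nu(w-z_i)/3$. Therefore $w$ lies on the hyperplane $\Pi=\{v:u^{\mathrm T}(v-z_i)-\rho_i=u'^{\mathrm T}(v-z_j)-\rho_j\}$, and

$$\operatorname{dist}(z_i,\Pi)\ge\nu(w-z_i)/6\ge\|w-z_i\|/7. \tag{2.5}$$

We claim that $C_i$ is the cone with apex $z_i$ and base $Y_i$. Let $w\in C_i\setminus\{z_i\}$. A simplex containing $w$ contains $z_i$, and its faces not containing $z_i$ miss the closed ball. So the whole radius of the ball through $w$ lies in $X$. On moving from $w$ to $w-t(w-z_i)$, $0<t\le1$, the function $\varphi_i$ decreases by $t\nu(w-z_i)$, and no $\varphi_j$ decreases by more. If $j\ne i$ and $\varphi_j(w)=\varphi_i(w)$, then (2.2) shows that $\varphi_j$ decreases by at most two thirds of this amount. Hence the segment $[z_i,w)$ lies in $C_i\setminus Y_i$. The radius eventually leaves $C_i$, and its last point in $C_i$ belongs to $Y_i$. This proves the claim.

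It follows that $Y=\bigcup_iY_i$ has smaller dimension than $X$. Triangulate $Y$ so that its intersections with the original simplices, and all sets $\{w\in C_i\cap C_j:\text{(2.4) holds}\}$, are subcomplexes. Subdivide this triangulation by the induction hypothesis, and join each $z_i$ to the simplices in $Y_i$. The result is a subdivision of the original complex. In the join of $z_i$ with an ordered simplex $\tau\subset Y_i$, put $z_i$ last. Since $\tau$ lies in the $i$th ball and in one of the above subcomplexes, (2.5) with $w=v_0$ gives (2.1). □

**Theorem 2.1.** *Let $H:\Omega\to\mathbb R^m$ be semismooth, and let $\eta:\Omega\to(0,\infty)$ be continuous. There is a triangulation of $\Omega$ on which the piecewise affine interpolant $g$ of $H$ has the following property. Each $n$-simplex $\sigma$ has a vertex $v$ such that*

$$\operatorname{diam}\sigma\le\eta(v),\qquad\|\nabla(g|_\sigma)-V\|\le\eta(v)\quad\text{for all } V\in\partial H(v). \tag{2.6}$$

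**Proof.** Fix $c>0$. By (1.1), choose $r(z)>0$ such that $\|w-z\|<r(z)$ implies $w\in\Omega$, $\|w-z\|\le\eta(w)/2$ and

$$\|H(z)-H(w)-V(z-w)\|\le c\,\eta(w)\|z-w\|\quad\text{for all } V\in\partial H(w).$$

Apply Lemma 2.1 to a triangulation of $\Omega$. For an $n$-simplex $\sigma$ put $v=v_0$ and $e_i=(v_i-v)/\|v_i-v\|$. Then $\operatorname{diam}\sigma\le\eta(v)$ and $\|(\nabla(g|_\sigma)-V)e_i\|\le c\,\eta(v)$ for all $i$. By (2.1), $|\det(e_1,\dots,e_n)|\ge7^{-n}$. So (2.6) holds if $c$ is small enough in terms of $n$. □

By decreasing $\eta$, we can make $\|g-H\|$ smaller than any given positive continuous function. Since (2.6) applies to $V\in\partial_BH(v)$, invertibility passes to $g$.

**Theorem 2.2.** *Let $H:\Omega\to\mathbb R^n$ be semismooth and locally bi-Lipschitz. If $\eta$ is small enough, the interpolant $g$ of Theorem 2.1 has the following properties.*

(a) *It is locally bi-Lipschitz.*

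(b) *If $H$ is injective, then $g$ is a homeomorphism of $\Omega$ onto $H(\Omega)$.*

(c) *If $\Omega=\mathbb R^n$, $H$ is $L$-bi-Lipschitz and $L'>L$ is given, then $g$ is $L'$-bi-Lipschitz.*

**Proof.** Cover $\Omega$ by open balls $B$ such that the closures of the doubled balls $2B$ form a locally finite family in $\Omega$, and $H$ is bi-Lipschitz near each closure. Near such a closure, the matrices in $\partial_BH$ have bounded inverses. Their determinants have one sign, that of the local degree of $H$.

For small $\eta$, the slopes of $g$ on $2B$ have determinants of the same sign, and

$$\deg(g,2B,g(z))=\deg(H,2B,H(z))=\pm1\qquad(z\in B).$$

The fibers of $g$ in $2B$ are finite. Counting the preimages of a nearby generic value in the image shows that the local degree of $g$ at each point is nonzero and has that same sign. Hence $g(z)$ has only one preimage in $2B$. Thus $g$ is a piecewise affine local homeomorphism, which proves (a).

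In case (b), for small $\eta$ the map $H^{-1}\circ g$ is defined, is proper, and preserves each component of $\Omega$. It can identify two points only if they lie in a common ball $B$. So it is injective, open and closed, and hence a homeomorphism of $\Omega$.

In case (c), $g$ is a homeomorphism of $\mathbb R^n$ by (b). By (2.6), its slopes and their inverses have norm at most $L'$ when $\eta$ is small. □

## 3. Nonsingular smoothing

In this section we remove singular generalized Jacobians while keeping control of the derivative near finitely many discs. Unless stated otherwise, the following assumption holds from now on.

**Assumption 1.** The map $H:\mathbb R^n\to\mathbb R^n$ is semismooth and locally bi-Lipschitz.

Fix an open ball $B$ on which $H$ is $L$-bi-Lipschitz. Constants in $O(\cdot)$ depend only on $n$ and $L$. The number $\delta>0$ also depends only on $n$ and $L$, and is small enough for the estimates below. Define the seminorm

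$$\omega_z(e)=\max\{\|(V-V')e\|:V,V'\in\partial H(z)\}.$$

Given a subspace $E$ of dimension $k$, $0\le k\le n$, we use orthonormal coordinates $z=(x,y)$ with $E=\{y=0\}$. A *disc over $E$* is a set $D=\{(x,\gamma(x)):x\in Q\}$, where $\gamma:\mathbb R^k\to\mathbb R^{n-k}$ is $\delta$-Lipschitz and $Q$ is a product of compact, possibly degenerate, intervals.

The next lemma makes $H$ almost affine near a disc. The conjugation used to extend a germ is a standard device in the theory of stable homeomorphisms [1].

**Lemma 3.1.** *Let $z_0\in B$ and $A\in\partial_BH(z_0)$, and suppose that $\omega_{z_0}(e)<\delta$ for all unit vectors $e\in E$. Then $z_0$ has a neighborhood $N\subset B$ on which*

$$\|(V-A)|_E\|<\delta\quad\text{for all } V\in\partial H(z), \tag{3.1}$$

*and which has the following property. For every disc $D\subset N$ over $E$, every neighborhood $U$ of $D$ and every $\eta>0$, there is an open set $U_0$ with $D\subset U_0\subset U$ such that, for every $\theta>0$, some semismooth, locally bi-Lipschitz map $f:\mathbb R^n\to\mathbb R^n$ satisfies*

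$$f=H\text{ outside } U,\quad\|f-H\|\le\eta\text{ on }\mathbb R^n,\quad\|f-H\|\le\theta\text{ on } D,\quad\partial f\subset A+O(\delta)\text{ on } U_0.$$

**Proof.** Assume that $z_0=0$. By upper semicontinuity, (3.1) holds on a ball about $0$. If $k=n$, take $f=H$. Otherwise, let $R$ be a small fraction, depending on $n$ and $L$, of the radius of that ball.

Apply Lemma 2.1 in the subspace $\{x=0\}$, choosing $r$ as in the proof of Theorem 2.1. It gives a point $z_1=(0,y_1)$ with $\|y_1\|<R/2$ and $\omega_{z_1}(e)\le\delta\|e\|$ for $e\perp E$. Together with (3.1), this shows that $\partial H\subset V_1+O(\delta)$ on a ball about $z_1$ of some radius $r_1<R/4$, where $V_1\in\partial_BH(z_1)$. Let $N$ be the ball about $0$ of radius $r_1/10$.

Let $D$, $U$ and $\eta$ be given. Choose a smooth cutoff $t(x)\in[0,1]$ that equals $1$ near $Q$ and whose support is so close to $Q$ that the graph of $\gamma$ over it lies in the interior of $N\cap U$. Let $\chi$ be a smooth cutoff on $\mathbb R^{n-k}$ that equals $1$ near $0$ and is supported in the unit ball. Let $\tilde\gamma$ be a smooth $\delta$-Lipschitz function uniformly close to $\gamma$. All radii below are independent of $\tilde\gamma$.

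*Factorization.* Put $\Phi(x,y)=(x,y+\tilde\gamma(x))$ and $\Theta=A^{-1}H\circ\Phi=(a,b)$. By (3.1), $\Theta(x,y)-(x,0)$ is $O(\delta)$-Lipschitz in $x$. For $x'=x+a(x,y)-a(x,y')$ this gives

$$\Theta(x',y')-\Theta(x,y)=\big(0,\,b(x,y')-b(x,y)\big)+O(\delta\|y-y'\|).$$

Since $\Theta$ is $O(1)$-bi-Lipschitz, so are the maps $b_x(y)=b(x,y)-b(x,0)$ and $T(x,y)=(x,b_x(y))$ for $\|x\|,\|y\|<R$. We have $\Theta=S\circ T$, where

$$S(x,w)=\Theta(x,0)+(u(x,w),w),\qquad u(x,w)=a(x,b_x^{-1}(w))-a(x,0).$$

The map $u$ vanishes for $w=0$. Near that set it is $O(1)$-Lipschitz in $w$ and $O(\delta)$-Lipschitz in $x$.

*Modification of $S$.* For a small $r>0$ put

$$S'(x,w)=\Theta(x,0)+\big((1-t(x)\chi(w/r))\,u(x,w),\,w\big).$$

Near the set where $S$ is changed, the generalized Jacobians of $S'$ have the form

$$\begin{pmatrix}I+O(\delta)&O(1)\\O(\delta)&I\end{pmatrix}.$$

They are nonsingular, so $S'$ is locally bi-Lipschitz.

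*Localization of $T$.* Let $M$ be the lower right block of $A^{-1}V_1$. The latter matrix has determinant at least $L^{-2n}$, and its first $k$ columns are those of $I$ up to $O(\delta)$. Hence $\det M>0$ and $M^{-1}=O(1)$. For $x$ near the support of $t$ and $\|y\|\le r_1/2$,

$$b_x(y_1+y)=b_x(y_1)+M(y+e_x(y)),$$

where $e_x(0)=0$ and $e_x$ is $O(\delta)$-Lipschitz.

Choose smooth, compactly supported isotopies $\tau_s$ and $M_s$ of $\mathbb R^{n-k}$, $0\le s\le1$, starting at the identity. We require that $\tau_s$ be supported in $\|y\|<R$, and that $\tau_1(y)=y+y_1$ and $M_1(y)=My$ near $0$. For a large fixed $R'$, the maps

$$\alpha_{x,s}(y)=y+s\chi(y/R')\,b_x(y_1),\qquad\beta_{x,s}(y)=y+s\chi(4y/r_1)\,e_x(y)$$

are bi-Lipschitz homeomorphisms. Define

$$c_x=(b_x\circ\tau_s^{-1}\circ b_x^{-1})\circ\alpha_{x,s}\circ M_s\circ\beta_{x,s},\qquad s=t(x),$$

where the first factor is extended by the identity. Each $c_x$ is the identity outside one fixed ball, and $c_x=\mathrm{id}$ when $t(x)=0$. When $t(x)=1$, the last three factors compose to $b_x\circ\tau_1$ near $0$, so that $c_x=b_x$ near $0$.

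Let $\kappa$ be a diffeomorphism of $\mathbb R^{n-k}$ that is the identity near $0$ and maps the fixed ball into $\|y\|<r$. Then $T'(x,y)=(x,\kappa c_x\kappa^{-1}(y))$ is a semismooth bi-Lipschitz homeomorphism. It agrees with $T$ near $Q\times\{0\}$, moves points by at most $2r$, and is the identity unless $t(x)>0$ and $\|y\|<r$.

*Conclusion.* Put $f=A\,S'\circ T\circ T'^{-1}\circ\Phi^{-1}$ on the region under consideration, and $f=H$ elsewhere. This map is semismooth and locally bi-Lipschitz. For small $r$ and $\tilde\gamma$ close to $\gamma$, it equals $H$ outside $U$, and $\|f-H\|=O(r)\le\eta$. On a neighborhood $U_0$ of $D$ that does not depend on $\tilde\gamma$, once $\tilde\gamma$ is close enough to $\gamma$, we have

$$f(x,y)=H(x,\tilde\gamma(x))+A(0,y-\tilde\gamma(x)).$$

Thus $\partial f\subset A+O(\delta)$ on $U_0$, and $\|f-H\|=O(\sup\|\tilde\gamma-\gamma\|)$ on $D$. □

We call the discs $D\subset N$ of Lemma 3.1 *admissible*. Each carries its own data $L,\delta,E,A$, to which estimates near it refer.

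We now quote the smoothing theorem for piecewise differentiable homeomorphisms. Let $\Gamma_i$ be the group of orientation preserving diffeomorphisms of the sphere $S^{i-1}$, modulo those that extend to diffeomorphisms of the ball. In particular, $\Gamma_1=0$.

**Lemma 3.2** (Munkres [17], Hirsch [10]; see also [11])**.** *Let $g:\Omega\to\mathbb R^n$ be a local homeomorphism that is smooth, with injective derivative, on each simplex of a triangulation of $\Omega$. Suppose that $g$ is smooth near a compact polyhedron $C$. Suppose also that, for each $i\ge1$, the $i$th cohomology group of $(\Omega,C)$ with coefficients in $\Gamma_i$ vanishes. Then $g$ can be approximated, within any positive continuous function, by smooth local diffeomorphisms that agree with $g$ near $C$ and have the form $g\circ h$ with $h$ a homeomorphism of $\Omega$.*

This is the usual statement for homeomorphisms, applied to the identity map from $\Omega$ to $\Omega$ with the smooth structure pulled back by $g$. The cohomological condition holds if $\Omega=\mathbb R^n$ and $C$ is a finite disjoint union of polyhedral balls, since that pair has cohomology only in degree one.

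**Lemma 3.3.** *Let finitely many disjoint admissible discs and a number $\eta>0$ be given. There is a locally Lipschitz map $f_0:\mathbb R^n\to\mathbb R^n$, smooth outside a compact set, such that $\|f_0-H\|\le2\eta$ and all generalized Jacobians of $f_0$ are nonsingular. Moreover, for each of the discs, $f_0=H$ on $D$ and $\partial f_0\subset A+O(\delta)$ near $D$.*

**Proof.** Apply Lemma 3.1 in neighborhoods of the discs with disjoint closures. Inside each set $U_0$ fix a polyhedral ball $C_D$ containing $D$ in its interior. A thin slab about a piecewise affine approximation of the graph, over a slightly larger box, will do. Let $\theta>0$, and let $f$ be the map obtained by making all the modifications of Lemma 3.1.

Theorems 2.1 and 2.2 give a piecewise affine local homeomorphism $g$ within $\theta$ of $f$, with slopes $A+O(\delta)$ near each $C_D$. Use a cutoff supported in that region to replace $g$ near $C_D$ by a mollification. If the mollification radius is small, this changes $g$ by at most $\theta$ and keeps its generalized Jacobians there in $A+O(\delta)$. The new map satisfies the hypotheses of Lemma 3.2 with $C=\bigcup C_D$. We obtain a smooth local diffeomorphism $G$ with

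$$\|G-f\|\le3\theta,\qquad\nabla G=A+O(\delta)\text{ on } C_D.$$

The restriction of $H-G$ to $D$ is bounded by $4\theta$, and it is $O(\delta)$-Lipschitz by (3.1). By Kirszbraun's theorem and a projection onto a ball, it extends to $\mathbb R^n$ with the same two bounds. Multiply the extension by a cutoff that equals $1$ on $D$, is supported in the interior of $C_D$, and is independent of $\theta$. For small $\theta$ the product is $O(\delta)$-Lipschitz. Adding these products to $G$ gives $f_0$. □

## 4. Jacobian consistency

In this section we arrange that every point eventually lies on one of the discs of Lemma 3.3, and then correct the derivative there. Two decompositions of $\mathbb R^n$ are needed.

**Lemma 4.1.** *There is a countable partition $\mathcal P_0$ of $\mathbb R^n$ such that each member is an increasing union of admissible discs with the same data.*

**Proof.** Let $z\in B$, and let $E_z$ be the kernel of $\omega_z$. From a fixed countable dense family of subspaces choose $E$, of the same dimension as $E_z$ and close to it. We can ensure that $\omega_z(e)<\delta$ for unit vectors $e\in E$, and that $E_z$ meets the cone $\mathcal C=\{\|y\|\ge\delta\|x\|\}$ only at $0$. By compactness and (1.1), there is an integer $i$ such that

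$$\omega_z(e)\ge\|e\|/i\quad(e\in\mathcal C),\qquad\omega_w(w-z)<\|w-z\|/i\quad(0<\|w-z\|<1/i).$$

If two distinct points $z,z'$ have the same $E$ and $i$, and $\|z-z'\|<1/i$, these inequalities show that $z'-z\notin\mathcal C$. Thus $B$ splits into countably many sets, each of which lies, by Kirszbraun's theorem, on a $\delta$-Lipschitz graph over its subspace $E$.

By Lemma 3.1, each point of such a set has a neighborhood in the graph that is an admissible disc. Using the Lindelöf property and countably many balls $B$, we cover $\mathbb R^n$ by admissible discs $D_1,D_2,\dots$.

The set $D_l\setminus(D_1\cup\dots\cup D_{l-1})$ is a graph over a relatively open subset of a box. Such a subset is a countable disjoint union of products of intervals, and each product is an increasing union of compact boxes. The graphs over these products form $\mathcal P_0$. □

Inside a member of $\mathcal P_0$ with parameter $\delta$, write $\delta_m=2^{-m}\delta$.

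**Lemma 4.2.** *There are countable partitions $\mathcal P_m$, $m\ge1$, of $\mathbb R^n$ into $\sigma$-compact sets, each refining $\mathcal P_{m-1}$, and matrices $A_P$ such that for $P\in\mathcal P_m$:*

(a) $\operatorname{dist}(A_P,\partial_BH(z))\le\delta_m$ *for all $z\in P$;*

(b) *$z\mapsto H(z)-A_Pz$ is $2\delta_m$-Lipschitz on $P$;*

(c) $\|A_P-A_{P'}\|\le3\delta_m$ *if $m\ge2$ and $P\subset P'\in\mathcal P_{m-1}$.*

**Proof.** Fix $P'\in\mathcal P_{m-1}$. For a rational matrix $A'$ and an integer $i$, consider the points $z$ such that $\operatorname{dist}(A',\partial_BH(z))\le\delta_m$ and the left side of (1.1) is at most $\delta_m\|w-z\|$ whenever $\|w-z\|<1/i$. They form a closed set. Cover it by countably many compact subsets of diameter less than $1/i$.

If $z,w$ lie in one such subset, choosing $V\in\partial_BH(w)$ within $\delta_m$ of $A'$ gives

$$\|H(w)-H(z)-A'(w-z)\|\le2\delta_m\|w-z\|.$$

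These subsets cover $P'$. If $m\ge2$, property (a) for $P'$ shows that those with $\|A'-A_{P'}\|\le3\delta_m$ suffice. Enumerate the subsets, remove from each its predecessors, and intersect with $P'$. □

We can now prove the main result.

**Theorem 4.1.** *Let $n\ge1$, and let $H:\mathbb R^n\to\mathbb R^n$ be semismooth and locally bi-Lipschitz. There are smooth maps $H^\varepsilon:\mathbb R^n\to\mathbb R^n$, $\varepsilon>0$, such that for every $z\in\mathbb R^n$:*

(a) $\|H^\varepsilon(z)-H(z)\|\le\varepsilon$;

(b) *$\nabla H^\varepsilon(z)$ is nonsingular for every $\varepsilon>0$;*

(c) *$\nabla H^\varepsilon(z)$ converges to an element of $\partial_BH(z)$ as $\varepsilon\downarrow0$.*

**Proof.** Enumerate each $\mathcal P_m$. Write each member $P$ as an increasing union of compact sets $P^j$, which are admissible discs if $m=0$.

Fix $j$. For $m\le j$, call $P\in\mathcal P_m$ *active* if it is among the first $j$ members and, when $m\ge1$, its parent $P'\in\mathcal P_{m-1}$ is active. Put $K_P=P^j$ for $m=0$ and $K_P=P^j\cap K_{P'}$ for $m\ge1$, ignoring empty sets. At each level these are finitely many disjoint compact sets. For fixed $z$ and $m$, the point $z$ lies in one of them for all large $j$.

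Start from the map $f=f_0$ that Lemma 3.3 gives for the active discs and $\eta=1/(4j)$. We modify it finitely many times. At each level the modifications are made in disjoint neighborhoods of the sets $K_P$, with radii $r$ so small that the total change is less than $1/(4j)$.

*Adjustment of the normal derivative.* Let $P\in\mathcal P_1$ be active, with $K_P$ contained in the disc $D$. Let $A'$ agree with $A$ on $E$ and with $A_P$ on $E^\perp$. By (3.1) and Lemma 4.2(a), $A'=A_P+O(\delta)$. The matrix $A^{-1}A'$ is block triangular, has positive determinant, and has inverse $O(1)$. Polar decomposition of its lower right block gives an $O(1)$-Lipschitz path $A_s$, $0\le s\le1$, from $A$ to $A'$, with $A_s=A$ on $E$ and $A_s^{-1}=O(1)$. Add to $f$ the map

$$(A_{s(z)}-A)\,(0,y-\gamma(x)),\qquad s(z)=\min\Big\{1,\max\Big\{0,\ \delta\log\frac r{\operatorname{dist}(z,K_P)}\Big\}\Big\},$$

where $s=1$ on $K_P$. This map vanishes on $D$. We have $\|y-\gamma(x)\|\le2\operatorname{dist}(z,K_P)$ and $\|\nabla s\|\le\delta/\operatorname{dist}(z,K_P)$. Hence the new generalized Jacobians lie in $A_{s(z)}+O(\delta)$ and are nonsingular. Near $K_P$ they lie in $A_P+O(\delta)$.

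*Successive corrections.* For $P\in\mathcal P_m$, $m\ge1$, Lemma 4.2(b) and Kirszbraun's theorem give a map $F_P$ on $\mathbb R^n$ such that $F_P=H$ on $P$ and $F_P-A_P$ is $2\delta_m$-Lipschitz. For $m=1,\dots,j$ in turn, and for each active $P\in\mathcal P_m$, replace $f$ by

$$f+\chi_P(F_P-f),\qquad\chi_P(z)=\min\{1,\max\{0,\,2-\operatorname{dist}(z,K_P)/r\}\}.$$

Before this replacement, $f=H$ on $K_P$ and $\partial f\subset A_P+O(\delta_m)$ near $K_P$. For $m=1$ this was just arranged. For $m\ge2$ it follows from Lemma 4.2(c), because $f=F_{P'}$ near $K_P$. We take the support of $\chi_P$ inside this neighborhood. There $\|F_P-f\|=O(\delta_m)\operatorname{dist}(\cdot,K_P)$, so the replacement keeps $\partial f$ in $A_P+O(\delta_m)$. It also makes $f=F_P$ near $K_P$. The constants do not grow with $m$, since each step with $m\ge2$ starts from $F_{P'}$.

All generalized Jacobians of the final map $f$ are nonsingular. By Lemma 4.2(c), the matrices attached to the descendants of $P\in\mathcal P_m$ are within $3\delta_m$ of $A_P$. Thus $\partial f\subset A_P+O(\delta_m)$ near $K_P$ for every active $P\in\mathcal P_m$, $m\ge1$.

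*Mollification.* The map $f$ is smooth outside a compact set. Mollify it, and return to $f$ by a cutoff in the region where it is smooth. The sets $\partial f(z)$ are compact, convex and upper semicontinuous in $z$. So for a small mollification radius we obtain a smooth map $G_j$ with nonsingular Jacobians, with $\|G_j-H\|\le1/j$, and with

$$\nabla G_j(z)=A_P+O(\delta_m)\qquad(z\in K_P,\ P\in\mathcal P_m\text{ active},\ m\ge1). \tag{4.1}$$

Fix $z$, and let $P_m\in\mathcal P_m$ contain $z$. By Lemma 4.2, the matrices $A_{P_m}$ converge to some $V\in\partial_BH(z)$. By (4.1), $\limsup_j\|\nabla G_j(z)-V\|=O(\delta_m)$ for every $m$. Hence $\nabla G_j(z)\to V$. It remains to put $H^\varepsilon=G_{\lceil1/\varepsilon\rceil}$. □

For a converse we need bounded level sets.

**Assumption 2.** The map $H$ is coercive, that is, $\|H(z)\|\to\infty$ as $\|z\|\to\infty$.

**Theorem 4.2.** *Let $H:\mathbb R^n\to\mathbb R^n$ be semismooth and coercive, and suppose that all matrices in $\partial_BH(z)$ are nonsingular for every $z$. Assumption 1 is not imposed. The following statements are equivalent.*

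(a) *$H$ is injective.*

(b) *$H$ is locally bi-Lipschitz.*

(c) *$H$ has a Jacobian consistent smoothing function with everywhere nonsingular Jacobians.*

(d) *$H$ has a smoothing function with everywhere nonsingular Jacobians.*

**Proof.** The inverses of the matrices in $\partial_BH$ are locally bounded. By (1.1), each bounded set therefore has a constant $L$ such that, at all its points $z$,

$$\liminf_{w\to z}\|H(w)-H(z)\|/\|w-z\|\ge1/L. \tag{4.2}$$

Under (a), $H$ is open and $H^{-1}$ is continuous. By (4.2), the pointwise Lipschitz constants of $H^{-1}$ are locally bounded, which gives (b). This implication is also contained in the inverse function theorems of [8,19]. Theorem 4.1 shows that (b) implies (c), since $\partial_BH\subset\partial_CH$. Clearly (c) implies (d).

Assume (d). We use the connectedness argument known for weakly univalent maps [9]. Each $H^\varepsilon$ is a proper local diffeomorphism, and so a diffeomorphism of $\mathbb R^n$. Suppose that $H(z)=H(z')=p$ with $z\ne z'$. By (4.2), a small sphere about $z$ separates $z$ from $z'$ and misses $H^{-1}(p)$. The set $\{w:\|H^\varepsilon(w)-p\|\le\mu\varepsilon\}$ is connected and contains $z$ and $z'$, so it meets this sphere. At such a point $\|H-p\|\le2\mu\varepsilon$, which is impossible for small $\varepsilon$. □

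## 5. Global and superlinear convergence

In this section, $H^\varepsilon$ is the family of Theorem 4.1. Write $H^k=H^{\varepsilon_k}$ and $W^k=\frac12\|H^k\|^2$. The following is Algorithm 2.1 of [21] with $\mu=1$ and with $\partial_BH$ in place of $\partial_CH$ in the last step. Since $\partial_BH\subset\partial_CH$, every run of it is a run of the original algorithm.

**Algorithm 5.1**

*Step 0:* Choose $a>1$, $0<\eta_1<\eta_2<1$, $\alpha,\sigma\in(0,\frac12)$, $\beta\in(0,1)$ and $\bar\mu,\Delta_0>0$. Choose $z_0$ with $H(z_0)\ne0$ and $0<\varepsilon_0<\alpha\|H(z_0)\|/2$. Set $k=0$.

*Step 1:* Let $d_k$ minimize $Q^k(d)=\frac12\|H^k(z_k)+\nabla H^k(z_k)d\|^2$ subject to $\|d\|\le\Delta_k$. Put

$$r_k=\frac{W^k(z_k)-W^k(z_k+d_k)}{W^k(z_k)-Q^k(d_k)}.$$

*Step 2:* If $r_k\ge\eta_1$, put $z_{k+1}=z_k+d_k$. Otherwise put $z_{k+1}=z_k+\beta^id_k$, where $i\ge0$ is the least integer with

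$$W^k(z_k+\beta^id_k)\le W^k(z_k)+\sigma\beta^i\nabla W^k(z_k)^{\mathrm T}d_k.$$

Put $\Delta_{k+1}=a\Delta_k$ if $r_k\ge\eta_2$, and $\Delta_{k+1}=\Delta_k$ otherwise.

*Step 3:* Stop if $H(z_{k+1})=0$. If $\|H(z_{k+1})\|\ge\alpha\|H(z_k)\|+\varepsilon_k/\alpha$, keep $\varepsilon_{k+1}=\varepsilon_k$. Otherwise call $k+1$ an *update index* and choose $\varepsilon_{k+1}>0$ with

$$\varepsilon_{k+1}\le\tfrac12\min\{\varepsilon_k,\ \alpha\|H(z_{k+1})\|,\ \|H(z_{k+1})\|^2\},\qquad\operatorname{dist}\big(\nabla H^{k+1}(z_{k+1}),\partial_BH(z_{k+1})\big)\le\bar\mu\varepsilon_k.$$

Increase $k$ by one and return to Step 1.

By Theorem 4.1(c), every sufficiently small $\varepsilon_{k+1}$ is acceptable in Step 3.

**Theorem 5.1.** *Under Assumptions 1 and 2, the equation $H(z)=0$ has a unique solution $z^*$. From every starting point, Algorithm 5.1 either stops at $z^*$ or converges to $z^*$ Q-superlinearly. In the latter case it takes full smoothing Newton steps for all large $k$.*

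**Proof.** The map $H$ is a proper local homeomorphism, and hence a homeomorphism of $\mathbb R^n$. Suppose that the algorithm does not stop. Theorem 3.1 of [21] and its proof show that, if the level sets of $\|H\|$ are bounded and the matrices $\nabla H^\varepsilon(z)$ are nonsingular, then $H(z_k)\to0$ and there are infinitely many update indices. Thus $z_k\to z^*$ and $\varepsilon_k\to0$.

The local argument follows [3,21]. Along the update indices, $\varepsilon_k=O(\|z_k-z^*\|^2)$, and $J_k=\nabla H^k(z_k)$ satisfies $\|J_k-V_k\|\to0$ for some $V_k\in\partial_BH(z_k)$. Since $H$ is bi-Lipschitz near $z^*$, the matrices $V_k^{-1}$, and hence $J_k^{-1}$, are bounded. By (1.1), the Newton step $s_k=-J_k^{-1}H^k(z_k)$ satisfies

$$\|z_k+s_k-z^*\|\le\|J_k^{-1}\|\big(\varepsilon_k+\|H(z_k)-V_k(z_k-z^*)\|+\|J_k-V_k\|\,\|z_k-z^*\|\big)=o(\|z_k-z^*\|).$$

As $\Delta_k\ge\Delta_0$, we have $d_k=s_k$ for large update indices. Moreover, $\|H^k(z_k+s_k)\|=o(\|H(z_k)\|)$ and $\|H^k(z_k)\|\ge(1-\alpha)\|H(z_k)\|$. So $r_k\to1$, and the full step is accepted. Then $\|H(z_{k+1})\|<\alpha\|H(z_k)\|$, so $k+1$ is again an update index. Hence all large indices are update indices, and the last display proves the theorem. □

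Theorem 5.1 needs no nonsingularity of $\partial_CH(z^*)$. It applies, for instance, to the planar map of Section 1, for which $\partial H(z^*)$ contains the zero matrix. We end with three remarks on the scope of the results.

First, the convergence in Theorem 4.1(c) cannot in general be locally uniform, even where $H$ is smooth. By Milnor's theorem [16], some diffeomorphism $\phi$ of $S^6$ does not extend to a diffeomorphism of the closed ball. The map $H(z)=\|z\|\phi(z/\|z\|)$ on $\mathbb R^7$ satisfies Assumptions 1 and 2 and is smooth away from $0$; related maps appear in [14]. Suppose that a nonsingular smoothing function had Jacobians converging uniformly near $S^6$. For small $\varepsilon$, a cutoff just inside the sphere would join $H^\varepsilon$ to $H$ without creating singular Jacobians. The result would be a proper local diffeomorphism, and after smoothing it would extend $\phi$, a contradiction. In particular, convolution cannot prove Theorem 4.1.

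Second, Theorem 2.2 has no counterpart for general homeomorphisms. Since $\Gamma_i=0$ for $i\le4$ [2,17], that theorem and Lemma 3.2 show that two open subsets of $\mathbb R^4$ are diffeomorphic if there is a semismooth, locally bi-Lipschitz homeomorphism between them. Some open subsets of $\mathbb R^4$ are homeomorphic but not diffeomorphic to $\mathbb R^4$ [7].

Third, Theorem 4.1 is an existence theorem. It gives no inexpensive formula for $H^\varepsilon$, no continuity in $\varepsilon$, and no bound on $\nabla H^\varepsilon(z)^{-1}$ that is uniform in $\varepsilon$ and $z$. The convergence theory above uses none of these properties.
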